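# AN EXACT CONSISTENCY THRESHOLD AND AN ARCSINE LAW IN NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu's divergence condition is necessary for consistent estimation in nonlinear regression, but not sufficient. For Lipschitz models whose regression sequences decorrelate at distinct parameter values, this paper gives a condition that, under normal errors, is sufficient at every parameter value and necessary at almost every one. If the envelopes of the regression functions have summable fourth powers, the same condition is exact for martingale difference errors with only a known variance bound. The results settle when the frequency of a sinusoid with known nonincreasing amplitudes can be estimated. For the model $\lambda i^{-1/2}\cos(i\theta)$, with $\lambda>0$ known, the answer is $\lambda\ge2\sigma$. At $\lambda=2\sigma$, for iid errors with slightly more than two moments, the least-squares error is $n^{-A_n}$, where $A_n$ has a limiting arcsine distribution. Under normal errors, no estimator improves on this law on average over $\theta$.

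## 1. INTRODUCTION

Suppose that

$$y_i=f_i(\theta)+u_i\qquad\text{for } i=1,2,\dots,\tag{1}$$

where the $f_i$ are deterministic functions on a compact subset $\Theta$ of $\mathbb R^p$. The least-squares estimator (LSE) $\widehat\theta_n$ minimizes $\sum_{i\le n}(y_i-f_i(\theta))^2$. Put $\kappa_n(\theta,\theta')^2:=\sum_{i\le n}(f_i(\theta)-f_i(\theta'))^2$.

Throughout, $\sigma>0$ is known and *normal errors* are iid $N(0,\sigma^2)$. The class $\mathcal U_\sigma$ consists of all martingale difference sequences with conditional variances at most $\sigma^2$. Consistency means convergence in probability, and $\mathbb P$ denotes both probability and expectation.

Wu (1981) asked when a consistent estimator exists. For regular error distributions, including the normal, he proved the necessity of

$$\kappa_n(\theta,\theta')\to\infty\qquad\text{whenever }\theta\ne\theta'.\tag{2}$$

He showed that (2) suffices for finite $\Theta$. It also suffices in linear models (Lai, Robbins, and Wei 1979). For general models, Wu, Lai (1994), and Skouras (2000) added growth conditions on Lipschitz constants, and Van de Geer (1990) used entropy conditions with subgaussian errors. Pollard and Radchenko (2006) combined the two approaches under second moment assumptions. They analyzed Wu's example $f_i=\lambda i^{-\mu}$ at $\mu=1/2$, where $\kappa_n^2$ grows only logarithmically, and found the LSE to be consistent and asymptotically normal at every noise level. Later work on heavy-tailed errors, such as Kuchibhotla and Patra (2022), also gives sufficient conditions in terms of entropy and envelopes.

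Those conditions do not locate the boundary of consistency. To see the gap, give Wu's example a frequency. More generally, let

$$f_i(\theta)=a_i\cos(i\theta)\qquad\text{with known }a_1\ge a_2\ge\dots\ge0,\tag{3}$$

where $\Theta$ is a nondegenerate compact interval in $(0,\pi)$. For $a_i=\lambda i^{-1/2}$, condition (2) holds for every $\lambda>0$. Wu's growth condition fails, and Theorem 3 of Pollard and Radchenko bounds the probability of a large error only by a multiple of $\sigma^2/\lambda^2$.

This paper finds the boundary for a class of models that includes this one. Suppose that $n$ observations resolve $\Theta$ down to distances of about $e^{-h_n}$, and that parameters separated by more than that distance have nearly orthogonal regression sequences after time $n$. Put $V_n(\theta):=\sigma^{-2}\sum_{i\le n}f_i(\theta)^2$ and let $B$ be a standard Brownian motion. The replacement for (2) is

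$$\mathbb P\left\{B(V_n(\theta))+\tfrac12V_n(\theta)\ge p\,h_n\ \text{ infinitely often}\right\}=1.\tag{4}$$

Theorem 2 shows that, under normal errors, a penalized LSE is consistent wherever (4) holds, and that every estimator is inconsistent at almost every other point.

Theorem 1 removes the normality. In any model with $\sum_i\sup_\theta f_i(\theta)^4<\infty$, consistent estimation under normal errors implies consistent estimation over all of $\mathcal U_\sigma$, with the same $\sigma$. No weaker condition on the envelopes has this property. Together the two theorems settle the existence problem for every amplitude sequence in (3) (Theorem 3).

For $a_i=\lambda i^{-1/2}$, consistent estimation is possible if and only if $\lambda\ge2\sigma$, and the ordinary LSE reaches this boundary (Theorem 4). Above it, iid errors with finite variance give the rate $1/n$ and a limit distribution that is not normal. On the boundary, for iid errors with $\mathbb Pu_1^2\log(1+|u_1|)<\infty$, the rate itself is random:

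$$\mathbb P\{|\widehat\theta_n-\theta_0|>n^{-s}\}\to\frac2\pi\arcsin\sqrt s\qquad\text{for }0<s<1,\tag{5}$$

at each interior $\theta_0$. Theorem 5 shows that under normal errors no estimator does better on average over $\Theta$. The ordinary LSE is analyzed only for these amplitudes. Whether it is consistent under (4) for every sequence in (3) is left open.

The proofs of Theorems 2 to 5 work with

$$L_n(\theta):=\exp\Big(\sigma^{-2}\sum\nolimits_{i\le n}\big(y_if_i(\theta)-\tfrac12f_i(\theta)^2\big)\Big),\tag{6}$$

which the LSE maximizes. Under normal errors, the sequence $\log L_n(\theta)$ at the true $\theta$ is distributed like $B(V_n(\theta))+V_n(\theta)/2$. It competes with about $e^{ph_n}$ other values. The true value need not be ahead at time $n$, because a large lead at any earlier time already identifies its neighborhood.

Several ingredients have earlier sources.

- For constant amplitudes, consistency goes back to Hannan (1973), and a finite-sample threshold effect is well known (Quinn and Kootsookos 1994).
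- Under pure normal noise, $L_n(\theta)\,d\theta$ approximates a multiplicative chaos, and $\lambda=2\sigma$ is the critical value of Kahane (1985). Shamov (2016) related chaos to random Gaussian shifts, and Junnila (2020) treated non-Gaussian Fourier series.
- The closest statistical result is the detection threshold for a path in a tree, due to Arias-Castro, Candès, Helgason, and Zeitouni (2008). The necessity proof below adapts the change of measure of Lyons (1997) and the truncated second moment argument of Berestycki (2017).
- Theorem 1 is related to channel universality (Krzakala, Xu, and Zdeborová 2016; Kunisky 2024). Fourth powers also appear in Kunisky's conditions. Those results concern a specified prior and noise distribution, whereas Theorem 1 is pointwise in $\theta$ and the error distribution is unknown.

In all proofs we rescale to make $\sigma=1$.

## 2. COMPARISON INEQUALITIES

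Suppose $|f_i(\theta)|\le b_i$ for all $\theta$, and put $c_i:=(1+b_i^2)^{1/2}$. We pass from normal errors to $\mathcal U_1$ by way of independent variables $x_i$ that take the values $\pm c_i$ and have means $f_i(\theta)$.

Each function $\phi:\prod_{i\le n}\{-c_i,c_i\}\to\mathbb R^p$ has a unique extension to $\mathbb R^n$ that is affine in each coordinate. Call the extension $\phi$ as well. The first lemma uses the coordinate replacement familiar from the study of multilinear polynomials (Mossel, O'Donnell, and Oleszkiewicz 2010).

**Lemma 1.** *For each $\theta$ and all errors in $\mathcal U_1$,*
$$\mathbb P|\phi(y_1,\dots,y_n)-\theta|^2\le\mathbb P|\phi(x_1,\dots,x_n)-\theta|^2.$$

*Proof.* Take the $x_i$ independent of the $y_i$. The function
$$z\mapsto|\phi(y_1,\dots,y_{i-1},z,x_{i+1},\dots,x_n)-\theta|^2$$
is a quadratic with nonnegative leading coefficient. Given the other arguments, $y_i$ and $x_i$ have the same mean, and the second moment of $y_i$ is at most $c_i^2=x_i^2$. Replace $y_i$ by $x_i$ for $i=n,\dots,1$ in turn. $\square$

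The second lemma compares Bayes risks. For a random $\theta$ and an observation $z$, write $R(z):=\mathbb P|\theta-\mathbb P(\theta\mid z)|^2$.

**Lemma 2.** *Let $\theta$ take finitely many values and let $t=t(\theta)$ satisfy $|t|\le b$. Given $\theta$, let $g$ be $N(t,1)$ and let $x$ take the values $\pm(1+b^2)^{1/2}$ with mean $t$. Then $R(x)\le e^{8b^4}R(g)$.*

*Proof.* Put $\bar\theta:=\theta-\mathbb P\theta$, $\bar t:=t-\mathbb Pt$, $v:=\mathbb P|\bar\theta|^2$ and $c:=\mathbb P\bar\theta\bar t$. Then $|c|^2\le b^2v$.

Write $q_t$ for the $N(t,1)$ density and $q$ for the density of $g$. With $(\theta',t')$ an independent copy of $(\theta,t)$, the Cauchy–Schwarz inequality gives

$$R(g)=\tfrac12\mathbb P\Big(|\theta-\theta'|^2\int\frac{q_tq_{t'}}q\Big)\ge\tfrac12\mathbb P\Big(|\theta-\theta'|^2\Big(\int\sqrt{q_tq_{t'}}\Big)^2\Big)\ge e^{-b^2}v.\tag{7}$$

Since $R(x)\le v$, this settles the case $b\ge1/2$.

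Suppose $b<1/2$. Linear prediction gives $R(x)\le v-|c|^2/(1+b^2)\le v-(1-b^2)|c|^2$. The density of $g-\mathbb Pt$ with respect to $N(0,1)$ is $z\mapsto\mathbb P\exp(\bar tz-\bar t^2/2)$, which is at least $e^{-b^2/2}$ by Jensen's inequality. Therefore

$$v-R(g)\le e^{b^2/2}\int\big|\mathbb P\,\bar\theta e^{\bar tz-\bar t^2/2}\big|^2q_0(z)\,dz=e^{b^2/2}\sum_{k\ge1}\frac{|\mathbb P\bar\theta\bar t^k|^2}{k!}.$$

Because $|\bar t|\le2b<1$, for $k\ge2$ we have $|\mathbb P\bar\theta\bar t^k|^2\le v\,\mathbb P\bar t^4\le4b^4v$. Thus $v-R(g)\le(1+b^2)|c|^2+4b^4v$. It follows that $R(x)-R(g)\le6b^4v$, which is at most $8b^4R(g)$ by (7). $\square$

**Theorem 1.** *Let $\{b_i\}$ be nonnegative constants.*

(i) *Suppose $\sum_ib_i^4<\infty$ and $|f_i|\le b_i$ on $\Theta$. For each sequence of estimators there is another that is consistent, for all errors in $\mathcal U_\sigma$, at every $\theta$ where the first is consistent under normal errors.*

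(ii) *Suppose $\sum_ib_i^4=\infty$. There are a compact $\Theta\subset\mathbb R$ and continuous $f_i$ with $|f_i|\le b_i$ such that some estimator is consistent on $\Theta$ under normal errors, but none is consistent on $\Theta$ for all independent errors in $\mathcal U_\sigma$.*

*Proof.* For (i), project the given estimator onto a closed ball $D\supseteq\Theta$, and let $r_n(\theta)$ be its mean squared error under normal errors. Then $r_n(\theta)\to0$ at each point of consistency. Put $K:=\exp(8\sum_ib_i^4)$.

Let $\theta$ have a prior $\nu$ with finite support. Replace the normal observations by the $x_i$ one at a time, applying Lemma 2 conditionally on the other $n-1$ observations. We get

$$\min_\phi\sum\nolimits_\theta\nu\{\theta\}\Big(\mathbb P_\theta|\phi(x_1,\dots,x_n)-\theta|^2-Kr_n(\theta)\Big)\le0,$$

where $\phi$ ranges over the compact convex set of functions from $\prod_{i\le n}\{-c_i,c_i\}$ to $D$. The expression in parentheses is continuous and convex in $\phi$. By the minimax theorem, for each finite subset of $\Theta$ some $\phi$ makes it nonpositive on that subset. By compactness, one $\phi$ does so on all of $\Theta$. Lemma 1 then gives $\mathbb P|\phi(y)-\theta|^2\le Kr_n(\theta)$ for all errors in $\mathcal U_1$.

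For (ii), decrease the $b_i$ so that $b_i\to0$ while the series still diverges. By cutting the positive integers into consecutive blocks, choose labels $k(i)\in\{0,\dots,i-1\}$ such that $\sum_{i:k(i)=j}b_i^4=\infty$ for every $j\ge0$. Let $\Theta$ be the Cantor set of points $\theta=\sum_{j\ge0}\omega_j3^{-j}$ with $\omega_j=\pm1$, and put

$$f_i(\theta):=b_i\,\omega_i\,(1+\omega_{k(i)})/2.$$

Under normal errors the ratio $\sum b_i^2(y_i^2-1)/\sum b_i^4$, with both sums over $\{i\le n:k(i)=j\}$, has mean $(1+\omega_j)/2$ and variance tending to zero. Each $\omega_j$, and hence $\theta$, can be estimated consistently.

Now choose $m$ with $b_i\le1$ for $i>m$. Use normal errors for $i\le m$. For $i>m$ let the $y_i$ be independent with values $\pm1$ and means $f_i(\theta)$. These errors belong to $\mathcal U_1$.

Fix $\omega_0,\dots,\omega_m$ and make the other $\omega_j$ independent fair signs. Every product of distinct $y_i$ with $i>m$ then has mean zero, because the sign with the largest index occurs only once in the corresponding product of the $f_i$. Those $y_i$ are therefore independent fair signs, independent of $y_1,\dots,y_m$. The mixtures obtained with $\omega_0=1$ and with $\omega_0=-1$ are mutually absolutely continuous, so the sign of $\theta$ cannot be estimated consistently. $\square$

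> **Remark.** Part (i) assumes no smoothness and involves no increase in $\sigma$, so it applies exactly at a threshold. It is an existence statement, and does not provide a computationally efficient estimator.

## 3. A NECESSARY AND SUFFICIENT CONDITION

Condition (4) is insensitive to perturbations of order $h_n^\gamma$ with $\gamma<1/2$. This fact lets rather rough bounds yield an exact criterion.

**Lemma 3.** *Let $V_n\ge0$ be nondecreasing, $h_n\to\infty$ and $0<\gamma<1/2$. Put $W_n:=B(V_n)+V_n/2-ph_n$. Then $\mathbb P\{W_n\ge0\text{ infinitely often}\}$ is zero or one.*

(i) *If it is one, then $\limsup(W_n-ch_n^\gamma)=\infty$ almost surely, for each constant $c$.*

(ii) *If it is zero, then $W_n+ch_n^\gamma\to-\infty$ almost surely, for each constant $c$.*

(iii) *It is unchanged if $V_n$ is replaced by a nonnegative, nondecreasing sequence $V_n+O(1)$, and $h_n$ by $h_n+O(h_n^\gamma)$.*

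*Proof.* The case of bounded $V_n$ is trivial, so let $V_n\to\infty$. The event then belongs to the tail sigma-field of $B$, which is trivial.

Fix $\eta\in(\gamma,1/2)$ and put $w(v):=(1+v)^\eta-1$. Since $\int_0^\infty w'(v)^2dv<\infty$, the Cameron–Martin theorem shows that $B$ and $B\pm w$ have equivalent laws. In case (i) we therefore have $W_n\ge w(V_n)$ infinitely often. In case (ii) we have $W_n<-w(V_n)$ eventually.

Almost surely $|B(V_n)|\le V_n/4$ eventually. Thus $W_n\le-ph_n/4$ for all large $n$ with $V_n<ph_n$. Along the remaining $n$ we have $h_n^\gamma=o(w(V_n))$. Assertions (i) and (ii) follow.

For (iii), increments of $B$ over intervals of bounded length near $v$ are almost surely $O(\sqrt{\log v})$. At the times when $W_n\ge w(V_n)$, the perturbation changes $W_n$ by $o(w(V_n))$. It therefore preserves case (i), and the argument is symmetric. $\square$

**Theorem 2.** *Let $1\le h_n\uparrow\infty$. Suppose there are constants $C$ and $0<\gamma<1/2$ such that*

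(i) $\kappa_n(\theta,\theta')\le\exp(h_n+Ch_n^\gamma)\,|\theta-\theta'|$ *for all $n$, $\theta$, $\theta'$;*

(ii) $\sum_{m<i\le n}f_i(\theta)f_i(\theta')\le Ch_m^\gamma$ *whenever $n>m\ge1$ and $|\theta-\theta'|\ge e^{-h_m}$;*

(iii) $h_{n+1}\le h_n+Ch_n^\gamma$ *for all $n$.*

*Let $\Theta_+$ be the set where (4) holds. Then:*

(a) *Under normal errors, some estimator converges almost surely to $\theta$ for every $\theta$ in $\Theta_+$.*

(b) *Under normal errors, every estimator is inconsistent at Lebesgue almost every point of $\Theta\setminus\Theta_+$.*

(c) *If $\sum_i\sup_\theta f_i(\theta)^4<\infty$, some estimator is consistent at every point of $\Theta_+$ for all errors in $\mathcal U_\sigma$.*

> **Remark.** The proofs of (a) and (c) use only (i) and the following consequence of (i) and (ii):
> $$\sup_n\ \sup_{|\theta-\theta'|\ge\delta}\ \sum\nolimits_{i\le n}f_i(\theta)f_i(\theta')<\infty\qquad\text{for each }\delta>0.\tag{8}$$

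*Proof.* Part (c) follows from (a) and Theorem 1.

For (a), let $G_j\subseteq\Theta$ be a net of mesh $\exp(-j-Cj^\gamma)$ with $\log\#G_j\le pj+O(j^\gamma)$. Take as estimator a value of $t$ that maximizes

$$\frac{L_m(t)}{j^2\,\#G_j}\qquad\text{over }m\le n,\quad j=\lceil h_m\rceil,\quad t\in G_j.\tag{9}$$

This is least squares with a complexity penalty, as in Barron and Cover (1991), except that the data also choose how many observations to use.

Let the true value $\theta$ lie in $\Theta_+$. The nonnegative martingale

$$\sum_{j\ge1}\sum_{t\in G_j}\frac1{j^2\,\#G_j}\exp\Big(\sum\nolimits_{i\le m}\big(u_if_i(t)-\tfrac12f_i(t)^2\big)\Big)$$

is almost surely bounded in $m$. By (8), for each $\delta>0$ the scores (9) with $|t-\theta|\ge\delta$ are almost surely bounded. It remains to show that the set of all scores is unbounded.

Let $t_j$ be a point of $G_j$ nearest to $\theta$. If $h_m\le j$ then $\kappa_m(t_j,\theta)\le1$, and

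$$\log L_m(t_j)-\log L_m(\theta)=\sum\nolimits_{i\le m}u_i\big(f_i(t_j)-f_i(\theta)\big)-\tfrac12\kappa_m(t_j,\theta)^2.$$

The probability that the sum falls below $-j^\gamma$ for some such $m$ is at most $\exp(-j^{2\gamma}/2)$. By the Borel–Cantelli lemma, the logarithm of the score of $t_j$ at time $m$ is almost surely at least $\log L_m(\theta)-ph_m-O(h_m^\gamma)$. Lemma 3(i) shows that it is unbounded.

For (b), let $\mathbb P_*$ make the $y_i$ iid $N(0,1)$. Then $L_n(\theta)$ is the density of $\mathbb P_\theta$ with respect to $\mathbb P_*$ for the first $n$ observations. Let $S$ be a compact subset of the Borel set $\Theta\setminus\Theta_+$, with Lebesgue measure $|S|>0$. We first show that the $\mathbb P_*$-martingale $M_n:=\int_SL_n(\theta)\,d\theta$ has an almost surely positive limit $M_\infty$.

Put $c:=(p+1)C+1$ and $H_m:=K\exp(ph_m-ch_m^\gamma)$. Define

$$\widetilde L_n(\theta):=L_n(\theta)\,\mathbf 1\{L_m(\theta)\le H_m\text{ for all }m\le n\}.$$

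By Lemma 3(ii), for $K$ large enough,

$$\mathbb P_*\int_S\widetilde L_n(\theta)\,d\theta\ge\int_S\mathbb P_\theta\{L_m(\theta)\le H_m\text{ for all }m\}\,d\theta\ge|S|/2.$$

For $\theta\ne\theta'$ put $s:=\log(1/|\theta-\theta'|)$, and let $m$ be the first index with $h_m\ge s$. If $m\le n$, bound the factor $L_m(\theta)$ by $H_m$ and use independence to get

$$\mathbb P_*\widetilde L_n(\theta)\widetilde L_n(\theta')\le H_m\exp\Big(\sum\nolimits_{m<i\le n}f_i(\theta)f_i(\theta')\Big)\le H_m\exp(Ch_m^\gamma).$$

If $m>n$, the left side is at most $H_n$. That is at most a constant multiple of $H_m$, because $px-cx^\gamma$ is eventually increasing.

For $m=1$ these bounds are constants. For $m>1$, assumption (iii) gives $s\le h_m\le s+Cs^\gamma$, so the bounds are at most a constant multiple of

$$\exp(ps-s^\gamma)=|\theta-\theta'|^{-p}\exp\big(-\log^\gamma(1/|\theta-\theta'|)\big).$$

This function is integrable near the diagonal of $\Theta\times\Theta$. The second moments of $\int_S\widetilde L_n$ are therefore bounded, and the Paley–Zygmund inequality gives $\mathbb P_*\{M_\infty>0\}>0$. Each $L_m$ is bounded away from zero and infinity on $\Theta$, so $\{\liminf M_n>0\}$ is a tail event. Hence $M_\infty>0$ almost surely.

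If $E_n$ depends only on $y_1,\dots,y_n$, Fatou's lemma gives $\int_S\mathbb P_\theta E_n\,d\theta\ge\mathbb P_*(M_\infty\mathbf 1_{E_n})$. Thus

$$\int_S\mathbb P_\theta E_n\,d\theta\to0\qquad\text{implies}\qquad\mathbb P_*E_n\to0.\tag{10}$$

Suppose an estimator were consistent on a subset of $\Theta\setminus\Theta_+$ with positive measure. That subset would contain disjoint compact sets $S_1$ and $S_2$ with positive measure. Let $E_n$ be the event that the estimator is closer to $S_1$ than to $S_2$. Dominated convergence and (10) would give both $\mathbb P_*E_n\to0$ and $\mathbb P_*E_n^c\to0$, which is impossible. $\square$

## 4. ANALYSIS OF MODEL (3): WU'S EXAMPLE WITH A FREQUENCY

Write $\ell_n:=\log n$. From now on $C$ denotes a constant that may change from line to line. Summation by parts gives

$$\Big|\sum\nolimits_{m<i\le n}a_i^2\cos(ix)\Big|\le a_{m+1}^2/|\sin(x/2)|.\tag{11}$$

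### 4.1. Consistency.

**Theorem 3.** *For model (3), put $V_n:=\sum_{i\le n}a_i^2/(2\sigma^2)$. If*

$$\mathbb P\{B(V_n)+\tfrac12V_n\ge\log n\ \text{ infinitely often}\}=1,\tag{12}$$

*then some estimator is consistent at every $\theta$ for all errors in $\mathcal U_\sigma$. Otherwise, under normal errors, every estimator is inconsistent at almost every $\theta$.*

*Proof.* Sums $\theta+\theta'$ stay away from $0$ and $2\pi$. From (11) we get $V_n(\theta)=V_n+O(1)$ and

$$\Big|\sum\nolimits_{m<i\le n}f_i(\theta)f_i(\theta')\Big|\le Ca_{m+1}^2/|\theta-\theta'|.$$

In particular (8) holds. Also $\kappa_n(\theta,\theta')\le n\sqrt{2V_n}\,|\theta-\theta'|$.

Suppose first that $V_n=O(\ell_n)$. Monotonicity gives $a_n^2\le2V_n/n=O(\ell_n/n)$. Thus $\sum_ia_i^4<\infty$, and the assumptions of Theorem 2 hold with $h_n=\log(n+2)-\log\log(n+2)$ and $\gamma=1/4$. By Lemma 3(iii), condition (4) is equivalent to (12) at each $\theta$.

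Suppose instead that $\limsup V_n/\ell_n=\infty$, so that (12) holds. Multiply $y_i$ by $\min(1,i^{-1/3}/a_i)$. The errors remain in $\mathcal U_1$. The new amplitudes $\min(a_i,i^{-1/3})$ are nonincreasing and have summable fourth powers.

The new sequence $V_n/\ell_n$ is still unbounded. Indeed, either only finitely many amplitudes change, or the new $V_n$ is at least $n^{1/3}/2$ infinitely often. Apply Theorem 2(c) and the Remark after it, with $h_n=1+2\ell_n$. $\square$

For $a_i=\lambda i^{-\mu}$ with $\lambda>0$, condition (12) holds if $0\le\mu<1/2$ and fails if $\mu>1/2$. At $\mu=1/2$ it holds exactly when $\lambda\ge2\sigma$.

The criterion also resolves the second-order term. Suppose

$$\sigma^{-2}\sum\nolimits_{i\le n}a_i^2=4\log n-(c+o(1))\sqrt{\log n\,\log\log\log n}.$$

Because $V_n$ has bounded increments, the law of the iterated logarithm shows that consistent estimation is possible for $c<8$ and impossible for $c>8$.

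> **Remark.** Proposition 3.1 of Jacob (2010) asserts strong consistency of the LSE when each $f_i$ is Lipschitz, $\inf_{|\theta-\theta_0|\ge\delta}\kappa_n(\theta,\theta_0)\to\infty$, and $\sum_i\sigma^2(f_i(\theta)-f_i(\theta_0))^2/\kappa_i(\theta,\theta_0)^4$ is bounded over $|\theta-\theta_0|\ge\delta$. The model with $a_i=\lambda i^{-1/2}$ meets these conditions for every $\lambda>0$; the series is at most $2\sigma^2/\kappa_1(\theta,\theta_0)^2$. The case $\lambda<2\sigma$ shows that the assertion cannot hold as stated.

### 4.2. Limit theorems for the LSE.

Define $c(s):=\int_0^{|s|}x^{-1}(1-\cos x)\,dx$. Let $G$ be a continuous centered Gaussian process on $\mathbb R$ with $G(0)=0$ and $\operatorname{var}(G(s)-G(s'))=c(s-s')$.

**Theorem 4.** *Let $a_i=\lambda i^{-1/2}$ with $\lambda>0$ known, and let $\theta_0$ be an interior point of $\Theta$. Suppose the errors are iid with mean zero and variance $\sigma^2$. Define $A_n$ by $|\widehat\theta_n-\theta_0|=n^{-A_n}$.*

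(i) *If $\lambda<2\sigma$, then $A_n\to0$ in probability.*

(ii) *If $\lambda=2\sigma$ and $\mathbb Pu_1^2\log(1+|u_1|)<\infty$, then $A_n$ converges in distribution to the arcsine law on $[0,1]$. In particular, the LSE is consistent.*

(iii) *If $\lambda>2\sigma$, then $n(\widehat\theta_n-\theta_0)$ converges in distribution to the almost surely unique maximizer $\zeta$ of $G(s)-\lambda c(s)/(2\sigma)$.*

The proof compares the maxima of $L_n$ over nested neighborhoods of $\theta_0$. For integers $0\le j\le\ell_n$ put

$$I_j:=\{\theta\in\Theta:|\theta-\theta_0|\le\pi e^{-j}\},\qquad m_j:=\lfloor e^j\rfloor.$$

Let $j(\theta)$ be the largest such $j$ for which $\theta\in I_j$. Define

$$X_{m,n}(\theta):=\sum\nolimits_{m<i\le n}i^{-1/2}u_i\cos(i\theta),\qquad X_n:=X_{0,n}.$$

Splitting the following sum at $i=1/|\theta-\theta'|$ and using (11), we get, uniformly on $\Theta$,

$$\sum\nolimits_{i\le n}i^{-1}\cos(i\theta)\cos(i\theta')=\tfrac12\log\min\big(n,1/|\theta-\theta'|\big)+O(1).\tag{13}$$

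Consequently

$$\log L_n(\theta)=\lambda X_n(\theta)+\tfrac12\lambda^2j(\theta)-\tfrac14\lambda^2\ell_n+O(1).\tag{14}$$

Put $S_j:=X_{m_j}(\theta_0)$, and define remainders $\xi_j$ by

$$\max_{I_j}X_n=S_j+(\ell_n-j)+\xi_j.$$

The next two lemmas bound $\xi_j$ from above and below.

Let $\bar X_{m,n}$ and $\bar X_n$ be formed from the truncated errors $\bar u_i:=u_i\mathbf 1\{u_i^2\le i\}$, and put $\Delta:=\sum_ii^{-1/2}|u_i-\bar u_i|$. The second moment assumption gives

$$\mathbb P\Delta\le2,\qquad\sum\nolimits_ii^{-3/2}\,\mathbb P|\bar u_i|^3\le3,\qquad|\mathbb P\bar u_i|\le i^{-1/2},\tag{15}$$

the first two bounds following by interchange of sum and expectation. Finally, put $D_j:=\max_{I_j}|\bar X_{m_j}(\theta)-\bar X_{m_j}(\theta_0)|$.

**Lemma 4.** *Uniformly in $n$ and $j$, with $m=m_j$:*

(i) $\mathbb P\exp(2\bar X_{m,n}(\theta))\le Ce^{\ell_n-j}$ *for all $\theta$ in $\Theta$;*

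(ii) $\mathbb P\max_{I_j}\exp(2\bar X_{m,n})\le Ce^{2(\ell_n-j)}$;

(iii) $\mathbb P\exp(D_j/2\pi)\le C$;

(iv) $\mathbb P\{\xi_j-2\Delta>x\}\le Ce^{-x/C}$ *for $x\ge0$.*

*Proof.* The variables $z_i:=2i^{-1/2}\bar u_i\cos(i\theta)$ lie in $[-2,2]$, where $e^z\le1+z+z^2/2+|z|^3$. By (15) and (13), the logarithm of the expectation in (i) is at most
$$\sum\nolimits_{m<i\le n}2i^{-1}\cos^2(i\theta)+O(1)=\ell_n-j+O(1).$$

For (ii), fix $\theta$ and tilt the distribution by a density proportional to $\exp(2\bar X_{m,n}(\theta))$. The $\bar u_i$ stay independent. Their second moments are $O(1)$, and their means are $O(i^{-1/2})$ because $|e^{z_i}-1|\le C|z_i|$. The derivative $\bar X_{m,n}'(\theta)$ therefore has tilted second moment $O(n^2)$. With (i), this gives

$$\mathbb P\,|\bar X_{m,n}'(\theta)|\exp(2\bar X_{m,n}(\theta))\le Cne^{\ell_n-j}.$$

Bound the maximum of $\exp(2\bar X_{m,n})$ by its value at $\theta_0$ plus the integral over $I_j$ of the absolute value of its derivative.

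For (iii), the variable $\bar X_m'(\theta)/m$ is a sum of $m$ independent terms. Each is bounded by $1$ in absolute value, and the absolute value of its mean and its second moment are both at most $1/m$. Hence $\mathbb P\exp|\bar X_m'(\theta)/m|\le2e^2$. The variable $D_j/2\pi$ is at most the average of $|\bar X_m'|/m$ over $I_j$. Apply Jensen's inequality.

Assertion (iv) follows from (ii), (iii), and the inequality $\xi_j\le\max_{I_j}\bar X_{m,n}-(\ell_n-j)+D_j+2\Delta$. $\square$

For the lower bound we use two known results.

- The Sudakov–Fernique inequality: of two centered Gaussian vectors, the one whose increments all have the larger variances has the larger expected maximum.
- For a binary branching random walk with independent $N(0,1)$ steps, the expected maximum in generation $d$ is $d\sqrt{2\log2}-O(\log d)$ (Addario-Berry and Reed 2009).

**Lemma 5.** *Fix $0<s<1$ and let $j=\lfloor s\ell_n\rfloor$. Then $\xi_j\ge-o_p(\ell_n)$. If $\mathbb Pu_1^2\log(1+|u_1|)<\infty$, then $\xi_j\ge-o_p(\sqrt{\ell_n})$.*

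*Proof.* Put $m:=m_j$, $q:=(1-1/\ell_n)/2$ and $d:=\lfloor(\ell_n-j-2\log\ell_n)/\log2\rfloor$. For large $n$ the set

$$\Gamma:=\Big\{\theta_0+e^{-j}\sum\nolimits_{k=1}^d\omega_kq^k:\ \omega\in\{0,1\}^d\Big\}$$

lies in $I_j$ and has at most $n$ points.

If the digits of $\theta$ and $\theta'$ first differ at position $k$, then
$$e^{-j}\ge|\theta-\theta'|\ge e^{-j}q^k(1-2q)\ge e^{-j}2^{-k}/(C\ell_n).$$
By (13), for large $n$,

$$\operatorname{var}\big(X_{m,n}(\theta)-X_{m,n}(\theta')\big)=\log(n|\theta-\theta'|)+O(1)\ge(d-k+1)\log2.$$

The last quantity is the increment variance for a branching random walk with step variance $\frac12\log2$. For normal errors it follows that

$$\mathbb P\max_\Gamma X_{m,n}\ge\ell_n-j-O(\log\ell_n).\tag{16}$$

For other errors, apply Lindeberg's replacement method to a smoothed maximum, as in Chatterjee (2005). For $\beta>0$, the function $F:=\beta^{-1}\log\sum_\Gamma\exp(\beta X_{m,n}(\theta))$ lies within $\ell_n/\beta$ of the maximum. Its second and third derivatives with respect to $u_i$ are bounded by $\beta/i$ and $2\beta^2i^{-3/2}$. The remainder in its second-order Taylor expansion in $u_i$ about zero is therefore at most $\min(\beta u_i^2/i,\ \beta^2|u_i|^3i^{-3/2})$.

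Split the expected remainders at $|u_i|=m^{1/4}$ and sum over $m<i\le n$. The expected maximum differs from its value under normal errors by at most

$$C\big(\ell_n/\beta+\beta\ell_n\tau_n+\beta^2m^{-1/4}\big),\qquad\text{where }\tau_n:=\mathbb Pu_1^2\mathbf 1\{|u_1|>m^{1/4}\}.$$

Since $\tau_n\to0$, taking $\beta$ to be an arbitrarily large constant shows that the difference is $o(\ell_n)$. Under the logarithmic moment assumption, $\ell_n\tau_n\to0$. Taking $\beta$ to be an arbitrarily large multiple of $\sqrt{\ell_n}$ then shows that the difference is $o(\sqrt{\ell_n})$.

Put $Y:=\max_\Gamma X_{m,n}-(\ell_n-j)$. Lemma 4(ii) and (15) give $\mathbb PY^+=O(1)$. With (16), we conclude that $\mathbb P|Y|$ is $o(\ell_n)$ or $o(\sqrt{\ell_n})$ in the two cases. Finally, $\xi_j\ge Y-D_j-2\Delta=Y-O_p(1)$. $\square$

*Proof of Theorem 4.* Put $J:=j(\widehat\theta_n)$. When $J<\lfloor\ell_n\rfloor$ we have $A_n=J/\ell_n+O(1/\ell_n)$. From (14), for every $k$,

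$$S_J+\xi_J+(\lambda/2-1)J\ \ge\ S_k+\xi_k+(\lambda/2-1)k-O(1).\tag{17}$$

Lemma 4(iv) gives $\max_j\xi_j\le O_p(\log\ell_n)$.

By (13), $\operatorname{var}S_j=j/2+O(1)$. The Lindeberg condition holds because the errors are iid and the coefficients are bounded. The functional central limit theorem therefore shows that $B_n(s):=S_{\lfloor s\ell_n\rfloor}/\sqrt{\ell_n/2}$ converges in distribution to $B$ on $[0,1]$.

For (i), take $k=\lfloor s\ell_n\rfloor$ in (17). Lemma 5 gives $J\le s\ell_n+o_p(\ell_n)$, and $s>0$ is arbitrary.

For (ii), the same choice gives $B_n(J/\ell_n)\ge B_n(s)-o_p(1)$ for each $s$ in $(0,1)$. Every subsequential limit $(B,A)$ of $(B_n,J/\ell_n)$ therefore satisfies $B(A)\ge B(s)$ for all rational $s$ in $(0,1)$. Thus $A$ is the almost surely unique maximizer of $B$ on $[0,1]$, which has Lévy's arcsine distribution. As $A<1$ almost surely, $A_n$ has the same limit.

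For (iii), put $3\epsilon:=\lambda/2-1$ and $\Lambda_n(s):=\log\big(L_n(\theta_0+s/n)/L_n(\theta_0)\big)$. If $j(\theta_0+s/n)=j$, then (14) gives

$$\Lambda_n(s)/\lambda\le\xi_j-X_{m_j,n}(\theta_0)-3\epsilon(\ell_n-j)+O(1).$$

Both $\xi_j$ and $|X_{m_j,n}(\theta_0)|$ are at most $\epsilon(\ell_n-j)+O_p(1)$, uniformly in $j$. For the first, sum the bounds in Lemma 4(iv). For the second, apply Kolmogorov's maximal inequality over dyadic ranges of $\ell_n-j$. Hence

$$\Lambda_n(s)\le O_p(1)-\lambda\epsilon\log(1+|s|)\qquad\text{uniformly in }s.\tag{18}$$

For $\theta=\theta_0+s/n$ and $\theta'=\theta_0+s'/n$,

$$\operatorname{var}\big(X_n(\theta)-X_n(\theta')\big)=\sum_{i\le n}\frac{1-\cos(i(s-s')/n)}i\,\big(1-\cos(i(\theta+\theta'))\big)\to c(s-s'),$$

uniformly on compact sets. The oscillating part is $O(1/n)$, by summation by parts. The coefficients of the $u_i$ in these increments are $O(n^{-1/2})$, which gives convergence of the finite-dimensional distributions. The variances are at most $|s-s'|^2$, which gives tightness. Thus $\Lambda_n$ converges in distribution, uniformly on compact sets, to $\Lambda:=\lambda G-\lambda^2c/2$.

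The bound (18) passes to the limit, so $\Lambda$ attains its maximum. A continuous Gaussian process on $\mathbb R$ with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard 1990, Lemma 2.6). Since (18) also gives $n(\widehat\theta_n-\theta_0)=O_p(1)$, the argmax continuous mapping theorem completes the proof. $\square$

> **Remark.** The limit in (iii) is not normal. Tilting by $e^{\Lambda(r)}$ turns the distribution of $\zeta$ into that of $r+\zeta$. Symmetry and the Cauchy–Schwarz inequality then give $\mathbb P\{\zeta\ge r\}\ge\frac14\exp(-\lambda^2c(r)/\sigma^2)$, a lower bound of order $r^{-\lambda^2/\sigma^2}$.

### 4.3. Optimality at the threshold.

The last theorem shows that the random rate in (5) cannot be avoided by a different choice of estimator.

**Theorem 5.** *Let $a_i=2\sigma i^{-1/2}$ and let the errors be normal. For all estimators $\widetilde\theta_n$ and each $0<s<1$,*

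$$\liminf_n\frac1{|\Theta|}\int_\Theta\mathbb P_\theta\{|\widetilde\theta_n-\theta|>n^{-s}\}\,d\theta\ \ge\ \frac2\pi\arcsin\sqrt s.$$

*Proof.* Let $\Pi_n$ be the posterior for the uniform prior; its density is proportional to $L_n$. Fix an interior $\theta_0$ and put $j=\lfloor s\ell_n\rfloor$. By (14) with $\lambda=2$,

$$\int_{I_j}L_n\le C\sum_{j\le k\le\ell_n}e^{2S_k+2D_k+4\Delta}\Big(e^{2k-\ell_n}\int_{I_k}\exp(2\bar X_{m_k,n})\Big).$$

The factors in parentheses have bounded expectations, by Lemma 4(i). With Lemma 4(iii) we get
$$\log\int_{I_j}L_n\le2\max_{k\ge j}S_k+O_p(\log\ell_n).$$

A trigonometric polynomial of degree $n$ with independent centered normal coefficients of total variance $v$ has supremum norm $O_p(\sqrt{v\log n})$ (Salem and Zygmund 1954). The derivative of $\log L_n$ equals $2X_n'+O(n)$, so it is uniformly $O_p(n\sqrt{\ell_n})$. Hence

$$\log\int_\Theta L_n\ge\max_\Theta\log L_n-\ell_n-O_p(\log\ell_n)\ge2\max_k(S_k+\xi_k)-O_p(\log\ell_n).$$

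Apply Lemma 5 on arbitrarily fine finite grids of values of $k/\ell_n$, and use the asymptotic equicontinuity of $B_n$. The last expression is then at least $2\max_kS_k-o_p(\sqrt{\ell_n})$. Therefore

$$\log\Pi_n(I_j)\le2\Big(\max_{k\ge j}S_k-\max_kS_k\Big)+o_p(\sqrt{\ell_n}).$$

For each $\eta>0$ it follows that $\limsup\mathbb P_{\theta_0}\{\Pi_n(I_j)>\eta\}\le\mathbb P\{A\ge s\}$, where $A$ has the arcsine distribution.

Now draw $\theta_0$ from the prior, and let $N:=\{\theta\in\Theta:|\theta-\widetilde\theta_n|\le n^{-s}\}$. If $\theta_0\in N$ then $N\subseteq I_j$. Conditioning on the data shows that $\mathbb P\{\theta_0\in N,\ \Pi_n(N)\le\eta\}\le\eta$. Thus

$$\mathbb P\{\theta_0\in N\}\le\eta+\mathbb P\{\Pi_n(I_j)>\eta\}.$$

Apply Fatou's lemma and let $\eta\to0$. $\square$
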